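# A SUBEXPONENTIAL SMOOTHED BOUND FOR THE EXACT SOLUTION OF LINEAR PROGRAMS BY AFFINE SCALING AND BY EVERY PIVOT RULE

Claude

*Autonomous unpublished manuscript*

### Abstract

Wei showed that the long-step affine scaling method, with a basis test built on its multiplier estimates, solves a nondegenerate linear program with finite minimum exactly in finitely many iterations. We bound this number for randomly perturbed data. Let the $m\times n$ constraint matrix be any matrix of rank $m$ with entries in $[-1,1]$, let $d=\min(m,n-m)$, and let the right-hand sides and costs be independent with densities at most $\phi\ge1$. With high probability, for every step fraction $\alpha\in(0,1)$ and every interior starting point, the number of iterations is at most $n^{O(\sqrt d)}$ times a polynomial in $\phi$, $1/\alpha$, the initial objective gap $\Gamma$, and a logarithmic measure of the input. The same argument bounds the simplex method, under every pivot rule and from every vertex, by $\phi^2(1+\Gamma)n^{O(\sqrt d)}$ pivots. For $n\ge m^2$ this is sharp up to the constant in the exponent, already for Bland's rule from a starting vertex that depends on the data. If all the data, including the matrix, receive Gaussian perturbations, the upper bounds hold without $\Gamma$.

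## § 1. Introduction

An optimal basis determines the solution of a linear programming (LP) problem through one system of linear equations. Wei [19] used this fact to stop the affine scaling method, which goes back to Dikin [7]. Near a nondegenerate optimal vertex the multiplier estimates are accurate to second order, so they reveal the basis after finitely many iterations. That argument gives no bound on the number of iterations. Nor does convergence theory such as [18], and Megiddo and Shub [14] showed that affine scaling trajectories can pass near exponentially many vertices.

A common way to secure nondegeneracy is to perturb the right-hand sides and the costs at random. This paper shows that such a perturbation also limits the number of iterations, even when the matrix is chosen in the worst way. Let $d=\min(m,n-m)$, let $\phi$ bound the densities of the perturbed entries, and let $\Gamma$ be the initial objective gap. For matrices with entries in $[-1,1]$ we prove the following.

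1. With high probability, the primal and dual simplex methods make at most $\phi^2(1+\Gamma)n^{O(\sqrt d)}$ pivots, simultaneously for all pivot rules and starting bases (Theorem 2.2).
2. With high probability, if the minimum is finite, affine scaling finds the exact solution in $n^{O(\sqrt d)}$ iterations times a polynomial in $\phi$, $\Gamma$, $1/\alpha$ and a logarithmic size $L$. This holds simultaneously for all step fractions $\alpha$ and interior starting points (Theorem 4.1).
3. For $n\ge m^2$ the first bound is sharp up to the constant in the exponent. With $\phi=2$ and $\Gamma\le4n$, Bland's rule can need $n^{\Omega(\sqrt m)}$ pivots from a starting vertex that depends on the right-hand side (Theorem 5.1).

When all the data receive Gaussian perturbations, $\Gamma$ disappears from the first two bounds. We prove no lower bound in that model and none for affine scaling. In particular, we do not decide whether affine scaling has polynomial smoothed complexity.

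Spielman and Teng proved polynomial smoothed bounds for the shadow vertex rule [17] and for the termination phase of an interior point method that already has a worst-case convergence rate [16]. Later simplex bounds, such as [4], also concern the shadow vertex rule, as do those of [3, 10], which leave the matrix unperturbed. The subexponential worst-case bounds of [9, 13] concern particular randomized rules. We know of no earlier subexponential smoothed bound that covers all pivot rules, or affine scaling with a fixed step fraction. Lower bounds for policy iteration under a different kind of perturbation are given in [6].

The bounded-density model is taken from Beier and Vöcking [5]. Balancing a union bound against linearly independent small improvements is a method from the smoothed analysis of local search, see Etscheid and Röglin [8]. The step added here is that few basic solutions can lie near an affine subspace of small dimension. This supplies the independent improvements, and it also keeps the union bound small.

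Section 2 proves the main probabilistic theorem and the bound for pivot rules. Section 3 states the interior point algorithm and bounds its iterations in terms of the number of bases it meets. Section 4 combines these results. Section 5 gives the lower bound.

## § 2. Bases with Nearly Equal Objective Values

This section shows that a connected family of bases with nearly equal objective values must be small. We consider the problem

$$\text{Minimize } c^Tx\quad\text{subject to } Ax=b,\quad x\ge0, \tag{2.1}$$

where $A=(a_1,\dots,a_n)$ is an $m\times n$ matrix of rank $m$ and $1\le m<n$. Put

$$d=\min(m,n-m),\qquad k=\lceil\sqrt d\,\rceil .$$

A *basis* is a set $B$ of $m$ indices with $A_B$ nonsingular. It need not be feasible. There are at most $n^d$ bases. We write $x^B\in R^n$ for the basic solution, and

$$z^B=c^Tx^B,\qquad T^B=A_B^{-1}A,\qquad s^B=c-(T^B)^Tc_B,$$

with the rows of $T^B$ indexed by $B$. If $Ax=b$, then $c^Tx-z^B=x^Ts^B$.

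**Model I.** The matrix $A$ is fixed, with entries in $[-1,1]$. The entries of $b$ and $c$ are independent, with densities at most $\phi$, where $\phi\ge1$.

**Model II.** The entries of $A,b,c$ are independent Gaussians with means in $[-1,1]$ and standard deviation $\sigma\le1$. We put $\phi=1/\sigma$.

In both models every basis is almost surely *nondegenerate*, meaning that $x_i^B\ne0$ for $i\in B$ and $s_j^B\ne0$ for $j\notin B$. All constants in $O(\cdot)$ are absolute, so in probability estimates we may assume $n\ge16$.

Define

$$\theta=n^{-20k}/\phi. \tag{2.2}$$

In Model I let $\omega(z)=1$ for all $z$. In Model II let $\omega(z)$ be the largest power of 2 not exceeding $\max(1,|z|)$. In both cases

$$|z'-z|\le\omega(z)/2\quad\text{implies}\quad\omega(z')\ge\omega(z)/2. \tag{2.3}$$

Two bases are *neighbors* if $|B\setminus B'|\le3k$. A basis has at most $n^{6k}$ neighbors. A *chain* is a finite sequence of bases, with repetitions allowed, in which consecutive members are neighbors.

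A *pivot path* is a sequence of distinct bases in which consecutive members differ in one index and $z^B$ is monotone. Every run of the primal or dual simplex method on a nondegenerate problem is a pivot path.

**Theorem 2.1.** *In either model, suppose that $\phi\le n^d$. With probability $1-O(n^{-2d})$ all of the following hold.*

(a) *Every $x\in R^n$ with $Ax=b$ has more than $m-k$ components with $|x_i|>4\theta\omega(c^Tx)$.*

(b) *Every basis $B$ has fewer than $k$ indices $j\notin B$ with $|s_j^B|\le\theta$.*

(c) *For every real $z$, a chain whose members all satisfy $|z^B-z|\le\theta^2\omega(z)$ has at most $n^{4k}$ distinct members.*

**Theorem 2.2.** *With probability $1-O(n^{-2d})$, the number of members of every pivot path is at most*

$$\phi^2(1+\Gamma)\,n^{44k}\ \text{ in Model I},\qquad \sigma^{-2}n^{O(\sqrt d)}\ \text{ in Model II},$$

*where $\Gamma$ is the absolute difference between the first and last objective values of the path. In Model II a bound of the same form holds for the expected length of the longest pivot path.*

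The proofs rest on three lemmas.

**Lemma 2.3.** *Let $\xi$ have at most $n$ components, independent with densities at most $\phi$. Let $u_1,\dots,u_l$ be fixed vectors, each at distance at least $h>0$ from the span of its predecessors. Then*

$$\Pr\big(|u_j^T\xi|\le\rho\text{ for all }j\big)\le(2\sqrt n\,\phi\rho/h)^l .$$

*Proof.* The Gram determinant of the $u_j$ is at least $h^{2l}$. By the Cauchy–Binet formula, some $l\times l$ minor of $(u_1,\dots,u_l)$ has absolute value at least $h^ln^{-l/2}$. Fix the components of $\xi$ outside this minor. The other $l$ components have joint density at most $\phi^l$, and they must fall in a set of volume at most $(2\rho)^ln^{l/2}h^{-l}$. ∎

**Lemma 2.4.** *In Model II put $\Lambda_0=\phi n^{3d+6}$. With probability $1-O(n^{-2d})$, all entries of $A,b,c$ are at most $n$ in absolute value, and every basis satisfies*

$$|T^B_{ij}|,\ |z^B|\le\Lambda_0,\qquad \Lambda_0^{-1}\le|x_i^B|,\ |s_j^B|\le\Lambda_0\qquad(i\in B,\ j\notin B).$$

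*Proof.* The first assertion fails with probability at most $2(n+1)^2e^{-(n-1)^2/2}=O(n^{-2d})$. When it holds, the columns of $(A,b)$ have norm at most $n^2$.

Let $\zeta=n^{-3d-2}/\phi$. A given column of $(A,b)$ is within $\zeta$ of the span of $m-1$ given other columns with probability at most $\phi\zeta$. There are $m\binom{n+1}{m}\le n^{d+2}$ such events. Also $\Pr(|s_j^B|\le\zeta)\le\phi\zeta$ for $j\notin B$, because $c_j$ has coefficient 1 in $s_j^B$. With probability $1-O(n^{-2d})$ none of these events occurs.

Now $|T_{ij}^B|$ is the ratio of the distances of $a_j$ and $a_i$ from the span of the columns in $B\setminus\{i\}$. The same holds for $|x_i^B|$, with $b$ in place of $a_j$. Hence these numbers lie in $[\zeta/n^2,\,n^2/\zeta]$. It follows that $|s_j^B|$ and $|z^B|$ are at most $n^4/\zeta=\Lambda_0$. ∎

Fix a number $\omega>0$. Call a basis *regular* if more than $m-k$ components of $x^B$ exceed $2\theta\omega$ in absolute value. For an affine subspace $H\subset R^n$, let $\mathcal C(H)$ be the set of regular bases for which $x^B$ is within Euclidean distance $\theta\omega$ of $H$.

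**Lemma 2.5.** *If $\dim H\le k$, then $|\mathcal C(H)|\le n^{4k}$.*

*Proof.* For $h\in H$ let $J(h)=\{i:|h_i|>\theta\omega\}$. This set is determined by which of the $2n$ affine functions $\pm h_i-\theta\omega$ are positive at $h$.

For any $k+1$ affine functions $f_i$ on $H$, some nontrivial combination $\sum\lambda_if_i$ is constant. After a change of sign, either the constant is negative, or it is zero and some $\lambda_i$ is positive. In both cases there is no point at which the positive $f_i$ are exactly those with $\lambda_i>0$. Sauer's lemma [15] states that a family of subsets of an $N$-set which shatters no $k+1$ elements has at most $\sum_{i\le k}\binom Ni$ members. Hence there are at most $(2n+1)^k\le n^{3k}$ different sets $J(h)$.

Let $B\in\mathcal C(H)$, and take $h\in H$ within $\theta\omega$ of $x^B$. Then $J(h)\subset B$, and regularity gives $|J(h)|>m-k$. At most $n^k$ bases contain a given set of this size. ∎

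**Proof of Theorem 2.1.** In Model II we work on the event of Lemma 2.4. The probabilities below are unconditional, and we use $d\le k^2$.

(a) If the assertion fails for $x$, there is a set $S$ of $m-k$ indices outside which $|x_i|\le4\theta\omega(c^Tx)$. There are at most $n^{d+k}$ sets $S$.

In Model I, $b$ is then within $4\theta n^{3/2}$ of the span of the columns in $S$.

In Model II put $M=\max(1,\|x\|_\infty)$. Since $\omega(c^Tx)\le n^2M$, the components outside $S$ are at most $4\theta n^2M<M$ in absolute value. Thus $b-A_Sx_S$ has norm at most $4\theta n^5M$, and its largest coefficient has absolute value $M$. So one of the vectors $b$, $a_i$ $(i\in S)$ is within $4\theta n^5$ of the span of the others.

In either model, a random vector is within $4\theta n^5$ of an independent subspace of codimension at least $k$. Apply Lemma 2.3 to $k$ orthonormal vectors orthogonal to that subspace. The total probability is at most

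$$n^{d+k+1}(8n^6\phi\theta)^k\le n^{-10k^2}.$$

(b) Given $A$ and $c_B$, the numbers $s_j^B$ $(j\notin B)$ are independent with densities at most $\phi$. The probability of failure is at most $n^{d+k}(2\phi\theta)^k\le n^{-10k^2}$.

(c) Fix $\omega$, and condition on $A$ and $b$. For bases $B_0,\dots,B_k$, let $H_j$ be the affine hull of $x^{B_0},\dots,x^{B_j}$. Call the sequence a *witness* if, for $j=1,\dots,k$,

- $B_j$ is a neighbor of some member of $\mathcal C(H_{j-1})$, and
- the distance from $x^{B_j}$ to $H_{j-1}$ exceeds $\theta\omega$.

The set of witnesses does not depend on $c$. By Lemma 2.5, its size is at most

$$n^d\,(n^{4k}\cdot n^{6k})^k\le n^{11k^2}. \tag{2.4}$$

Call a witness *level* if $|z^{B_j}-z^{B_0}|\le2\theta^2\omega$ for all $j$. Lemma 2.3, applied to $c$ and $u_j=x^{B_j}-x^{B_0}$, shows that a given witness is level with probability at most

$$(4\sqrt n\,\phi\theta)^k\le n^{-19k^2}. \tag{2.5}$$

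Hence a level witness exists with probability at most $n^{-8k^2}$.

In Model I we need only $\omega=1$. In Model II a nonempty chain as in (c) forces $\omega(z)\le2\Lambda_0$. Since $\phi\le n^d$, this leaves $O(d\ln n)$ values of $\omega$. With probability $1-O(n^{-2d})$, therefore, (a) holds and there is no level witness for any of these values.

Take a chain as in (c), with $\omega=\omega(z)$. By (a) and (2.3), all its members are regular. Let $B_0$ be its first member. Suppose that $B_0,\dots,B_{j-1}$ have been chosen, where $j\le k$. If the chain is contained in $\mathcal C(H_{j-1})$, Lemma 2.5 gives the assertion. Otherwise let $B_j$ be its first member outside $\mathcal C(H_{j-1})$. The preceding member lies in $\mathcal C(H_{j-1})$, and $B_j$ is regular, so both conditions for a witness hold at $j$. The selection cannot reach $B_k$, since it would then produce a level witness. This proves (c). ∎

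For $0<\varepsilon\le1$, call an interval an *$\varepsilon$-window* if it contains a point $z$ such that its length is at most $\varepsilon\omega(z)$. In Model I an interval of length $\Gamma$ can be partitioned into at most $1+\Gamma/\varepsilon$ windows. In Model II the interval $[-R,R]$, $R\ge2$, can be partitioned into $O(\varepsilon^{-1}\ln R)$ windows, by first cutting at the points $\pm2^j$, $j\ge1$.

**Proof of Theorem 2.2.** If $\phi>n^d$, the bounds exceed the number of bases. Otherwise partition the range of objective values into $\theta^2$-windows. In Model II this range lies in $[-\Lambda_0,\Lambda_0]$. By monotonicity, the members of the path with values in one window are consecutive, so they form a chain. By Theorem 2.1(c) there are at most $n^{4k}$ of them. Multiplying by the number of windows gives both bounds. The exceptional event adds at most $n^d\cdot O(n^{-2d})$ to the expectation. ∎

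## § 3. Algorithm and Number of Iterations

This section is deterministic. Suppose that every basis of (2.1) is nondegenerate, that the minimum is finite, and that a feasible point $x^{(0)}>0$ is given.

The algorithm below has the iterates of Algorithm A′ in [19]. Its basis test ranks the multiplier estimates and verifies the result, so no threshold has to be chosen.

**Algorithm A.** Fix $\alpha\in(0,1)$ and put $x=x^{(0)}$.

(1) With $X=\operatorname{diag}(x)$, compute

$$s=c-A^T(AX^2A^T)^{-1}AX^2c,\qquad w=Xs. \tag{3.1}$$

(2) Let $B$ consist of $m$ indices with the smallest $|s_i|$. If $B$ is a basis with $x^B\ge0$ and $s^B\ge0$, stop. Then $x^B$ and $A_B^{-T}c_B$ are exact primal and dual solutions.

(3) Put

$$\tau=\alpha/\max_iw_i,\qquad x_i^+=x_i(1-\tau w_i). \tag{3.2}$$

Replace $x$ by $x^+$ and return to (1).

We have $AXw=0$ and $c^TXw=\|w\|_2^2$. Nondegeneracy gives $w\ne0$. Also $\max_iw_i>0$, since otherwise $-Xw$ would be an improving ray. Thus the step is well defined, $x^+\ge(1-\alpha)x$, and the objective decreases by

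$$\delta=\tau\|w\|_2^2\ge\alpha\|w\|_1/n. \tag{3.3}$$

Let $\Lambda\ge\max\{2n,\,1/\alpha,\,1/(1-\alpha)\}$ be such that all components of $x^{(0)}$ lie in $[\Lambda^{-1},\Lambda]$, that $\|c\|_\infty\le\Lambda$, and that every basis satisfies

$$|T_{ij}^B|\le\Lambda,\qquad\Lambda^{-1}\le|x_i^B|,\ |s_j^B|\le\Lambda\qquad(i\in B,\ j\notin B). \tag{3.4}$$

Put $L=\ln\Lambda$ and $\eta=\Lambda^{-30}$.

A basis is *leading* at $x>0$ if it maximizes $|\det A_B|\prod_{i\in B}x_i$. Bases of maximal volume are a standard tool, see [12]. Fix one leading basis for each iterate. These bases are used only in the analysis.

**Theorem 3.1.** *Suppose that Algorithm A performs $M$ iterations without stopping, and that the leading bases of these $M$ iterates take at most $K$ different values. Then*

$$M=O(K^3n^7L^5\alpha^{-4}).$$

We need three lemmas.

**Lemma 3.2.** *Let $x>0$ be feasible, let $B$ be leading at $x$, and let $s=c-A^Ty$ for any $y$. Then*

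$$x_j|s_j^B|\le\|Xs\|_1\ \text{ for all }j,\qquad|c^Tx-z^B|\le n\|Xs\|_1.$$

*Proof.* Exchanging $i\in B$ for $j\notin B$ multiplies the maximized quantity by $|T_{ij}^B|x_j/x_i$. Hence $|T_{ij}^B|x_j\le x_i$. The first inequality now follows from

$$s_j^B=s_j-\sum_{i\in B}T_{ij}^Bs_i, \tag{3.5}$$

and the second from $c^Tx-z^B=x^Ts^B$. ∎

Call an iterate *near* if $\|w\|_1\le\eta$, and *far* otherwise. Part (c) of the next lemma is a quantitative form of the second order estimate of [19].

**Lemma 3.3.** *Let $x$ be a near iterate with leading basis $B$, and put $h=\max_{j\notin B}x_j$. Then:*

(a) *$B$ is feasible, $h\le\Lambda^{-29}$, and $x_i\ge\Lambda^{-2}$ for $i\in B$;*

(b) *for $j\notin B$, $s_j$ has the sign of $s_j^B$, and $\Lambda^{-2}\le|s_j|\le\Lambda^2$;*

(c) *$|w_i|\le\Lambda^6h^2$ for $i\in B$;*

(d) *if $s^B\ge0$, the algorithm stops at $x$;*

(e) *if $x^+$ is also near, its leading basis is $B$.*

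*Proof.* Lemma 3.2 and (3.4) give $h\le\Lambda\eta$. Hence $|x_i-x_i^B|\le n\Lambda h\le1/(2\Lambda)$ for $i\in B$. Since $x_i>0$ and $|x_i^B|\ge1/\Lambda$, we get (a).

Next, $|s_i|\le\Lambda^2\eta$ for $i\in B$. So (3.5) gives $|s_j-s_j^B|\le\Lambda^4\eta\le1/(2\Lambda)$, which proves (b). It also shows that step (2) selects $B$, which proves (d).

The equation $AXw=0$ gives $x_iw_i=-\sum_{j\notin B}T_{ij}^Bx_j^2s_j$, and (c) follows. Finally, $x_i^+\ge\Lambda^{-3}$ for $i\in B$, so (a) applied to $x^+$ proves (e). ∎

A *visit* is a maximal run of consecutive near iterates among the $M$ iterates of Theorem 3.1.

**Lemma 3.4.** *Suppose that all components of the first iterate of a visit are at least $e^{-D}$, where $D\ge L$. Then the visit has $O(nD/\alpha)$ iterates, and all components of the iterate following it are at least $e^{-D'}$, where $D'=D+O(L\ln2D)$.*

*Proof.* By Lemma 3.3, the visit has a single leading basis $B$, and $s^B$ has a negative component. Put

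$$g=\max\{x_j:s_j^B<0\},\qquad p=\max\{x_j:s_j^B>0\},$$

with $p=0$ if the second set is empty. The variables defining $g$ increase during the visit, and those defining $p$ decrease. The variables in $B$ are at least $\Lambda^{-3}$ after each step. So only the variables defining $p$ need a lower bound. We divide the visit into two consecutive parts, either of which may be empty.

*First part: $p\ge\Lambda^{-20}g$.* Here $h\le\Lambda^{20}p$, so Lemma 3.3 gives $|w_i|\le\Lambda^{-3}p$ for $i\in B$. On the other hand $\max_jw_j\ge\Lambda^{-2}p$. The maximum is therefore attained at an index $j$ with $s_j^B>0$ and

$$x_j\ge\Lambda^{-4}p\ge\Lambda^{-24}g\ge e^{-25D}.$$

The step multiplies this $x_j$ by $1-\alpha$. Since $x_j\le1$ at the start, this happens at most $26D/\alpha$ times for each $j$. So the first part has at most $26nD/\alpha$ steps.

In each of these steps $\tau\le\alpha\Lambda^2/p\le\alpha\Lambda^{22}e^D$. For $s_j^B>0$,

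$$\frac1{x_j^+}-\frac1{x_j}=\frac{\tau s_j}{1-\tau w_j}\le\tau\Lambda^3.$$

After the first part, these variables thus satisfy $1/x_j\le e^D(1+26nD\Lambda^{25})=e^{D_1}$, where $D_1=D+O(L+\ln D)$.

*Second part: $p<\Lambda^{-20}g$.* Now $\max_iw_i\le\Lambda^6\max(p,g^2)$, and therefore

$$g^+\ge\tau\Lambda^{-2}g^2\ge\Lambda^{-9}\frac{g^2}{\max(p,g^2)}.$$

If $g^2\ge p$, then $g^+\ge\Lambda^{-9}$, and the visit ends by Lemma 3.3(a) and (e). Otherwise

$$g^+/p^+\ge\Lambda^{-9}(g/p)^2\ge(g/p)^{3/2}.$$

If the visit is still in progress after $i\ge1$ steps of the second part, then $g\le1$ and $p\ge e^{-D_1}\Lambda^{-i}$. Hence

$$20L(3/2)^i\le\ln(g/p)\le D_1+iL.$$

Since $D_1=O(D)$, this gives $i=O(\ln2D)$. Each step divides a component by at most $\Lambda$, and the lemma follows. ∎

**Proof of Theorem 3.1.** Fix a basis $B$ and put $u=c^Tx-z^B$. Along the iterates $u$ decreases, and $|u|\le\Lambda^3$. At a far iterate with leading basis $B$, Lemma 3.2 and (3.3) give

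$$\delta\ge\gamma(|u|+\eta),\qquad\gamma=\alpha/(2n^2).$$

If $u>0$, such a step multiplies $u+\eta$ by at most $1-\gamma$. If $u\le0$, it multiplies $|u|+\eta$ by at least $1+\gamma$. So there are $O(L/\gamma)$ such steps for each $B$. The total number of far iterates is therefore $F=O(Kn^2L/\alpha)$.

There are at most $F+1$ visits. We track a number $D$ such that all components are at least $e^{-D}$, starting with $D=L$. A far step increases $D$ by at most $L$, and a visit increases it by $O(L\sqrt D)$. In either case $\sqrt D$ increases by $O(L)$. Thus $D=O(L^2(F+1)^2)$ throughout, and Lemma 3.4 gives

$$M=O\big(nL^2(F+1)^3/\alpha\big)=O(K^3n^7L^5\alpha^{-4}).\qquad∎$$

## § 4. An Exact Solution of the Perturbed LP Problem

This section uses Theorem 2.1 to bound the number $K$ in Theorem 3.1.

**Theorem 4.1.** *In either model, the following holds with probability $1-O(n^{-2d})$. If (2.1) has a finite minimum $z^*$, then for every $\alpha\in(0,1)$ and every feasible $x^{(0)}>0$, Algorithm A stops with exact primal and dual solutions after at most*

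$$\phi^6(1+\Gamma)^3L^5\alpha^{-7}\,n^{O(\sqrt d)}\quad\text{iterations in Model I},$$

$$\sigma^{-6}L^8\alpha^{-7}\,n^{O(\sqrt d)}\quad\text{iterations in Model II}.$$

*Here $\Gamma=c^Tx^{(0)}-z^*$, and $L$ is as in Section 3. In Model II one may take*

$$L=O\Big(d\ln n+\ln\frac{\phi}{\alpha(1-\alpha)}+\max_j|\ln x_j^{(0)}|\Big). \tag{4.1}$$

The starting point and the step fraction may depend on the perturbed data.

A single affine scaling step can change many indices of the leading basis. The next lemma shows that the leading bases still lie in one chain as long as the objective changes little.

**Lemma 4.2.** *Suppose that the conclusions of Theorem 2.1 hold, and let $\varepsilon=\alpha\theta^2/(5n^2)$. The iterates whose objective values lie in one $\varepsilon$-window have at most $n^{4k}$ different leading bases.*

*Proof.* Choose $z$ in the window such that its length is at most $\varepsilon\omega$, where $\omega=\omega(z)$. The iterates in question are consecutive, and we may assume that there are at least two. Join them by segments to form a polygonal line.

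Let $\tilde x$ lie on the segment from $x$ to $x^+$, and let $s,w,\tau,\delta$ belong to that step. Since $\delta\le\varepsilon\omega$, (3.2) and (3.3) give

$$\|\tilde Xs\|_1\le\|w\|_1+\tau\|w\|_2^2\le\frac{2n\delta}{\alpha}\le\frac{2\theta^2\omega}{5n}.$$

By Lemma 3.2, every basis $B$ that is leading at $\tilde x$ satisfies

$$|z^B-z|\le\theta^2\omega,\qquad\tilde x_j|s_j^B|\le\theta^2\omega\ \text{ for all }j. \tag{4.2}$$

Put $J=\{j:\tilde x_j>2\theta\omega\}$. By Theorem 2.1(a) and (2.3), $|J|>m-k$. By (4.2), every $j\in J$ has $|s_j^B|\le\theta$, so Theorem 2.1(b) gives $|J\setminus B|<k$. Any two bases leading at $\tilde x$ therefore share more than $m-3k$ indices, and are neighbors.

For each basis, the points of the polygonal line at which it is leading form a closed set. These finitely many closed sets cover a connected set, so the intersection graph of the nonempty ones is connected. Hence the bases that are leading somewhere on the line are the members of one chain. By (4.2) and Theorem 2.1(c), there are at most $n^{4k}$ of them. ∎

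**Proof of Theorem 4.1.** If $\phi>n^d$, then $K\le n^d<\phi$. Otherwise apply Lemma 4.2 to a partition of $[z^*,c^Tx^{(0)}]$ into $\varepsilon$-windows. This interval has length $\Gamma$ and lies in $[-\Lambda^3,\Lambda^3]$. In either case

$$K\le\alpha^{-1}\phi^2(1+\Gamma)\,n^{O(k)}\ \text{ in Model I},\qquad K\le\alpha^{-1}\phi^2L\,n^{O(k)}\ \text{ in Model II}.$$

Theorem 3.1 now gives the iteration bounds, and Lemma 2.4 gives (4.1). ∎

In Model I, suppose that $A$ is rational with encoding length $\ell$ and that the entries of $b,c$ lie in $[-1,1]$. Then (4.1) holds with $\ell$ added, again with probability $1-O(n^{-2d})$. The upper bounds in (3.4) follow from Cramer's rule. The lower bounds follow from Lemma 2.3 and a union bound, because every row of $A_B^{-1}$ has norm at least $n^{-1/2}$ and $c_j$ has coefficient 1 in $s_j^B$.

## § 5. A Lower Bound

This section shows that the exponent in Theorem 2.2 has the right order in Model I. Bland's rule enters the improving variable of least index.

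**Theorem 5.1.** *Let $m\ge36$ and $n\ge12m$. There is an $m\times n$ matrix $A$ of rank $m$, with entries in $[-1,1]$, such that for all $b\in[\frac12,1]^m$ and $c\in[-1,-\frac12]^n$ the following holds. The feasible region lies in $[0,4]^n$, and it has a vertex from which Bland's rule visits at least*

$$\lfloor n/(6m)\rfloor^{\lfloor\sqrt m/6\rfloor}$$

*different vertices.*

For $b$ and $c$ uniform in these boxes we are in Model I, with $\phi=2$, $d=m$ and $\Gamma\le4n$. For $n\ge m^2$, the upper bound of Theorem 2.2 and this lower bound are then both $n^{\Theta(\sqrt m)}$.

The long path below is a deformed product construction in the manner of [1, 2, 11]. We make it very small, amplify its objective by one variable, and cancel the perturbation of its right-hand sides one digit at a time.

*Proof.* Put

$$r=\lfloor\sqrt m/6\rfloor,\qquad q=2\lfloor n/(6m)\rfloor\ge4,\qquad\lambda=q^{-4r}.$$

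*The matrix.* The first variables are $x_{ij}$ $(1\le i\le r,\ 0\le j\le q)$, in lexicographic order. Those with the same $i$ form block $i$. Two further variables are $t$ and $t'$. Put $P_0=0$ and $P_i=\sum_j(j/q)x_{ij}$. Consider the following $2r+1$ linear forms $F_\nu$, with target values $f_\nu$.

| Form $F_\nu$ | Target $f_\nu$ |
|---|---|
| $\sum_{j\text{ even}}x_{ij}+P_{i-1}$ | $\lambda/2$ if $i=1$, and $\lambda$ if $i>1$ |
| $\sum_{j\text{ odd}}x_{ij}-P_{i-1}$ | $\lambda/2$ if $i=1$, and $0$ if $i>1$ |
| $\lambda t-P_r$ | $0$ |

For each $\nu$ introduce variables $u_{\nu la}$ with integer indices $0\le l<8r$ and $-q\le a\le q$. The equations are

$$F_\nu+\sum_{l,a}aq^{-l-1}u_{\nu la}=b_\nu,\qquad\frac12\sum_au_{\nu la}=b_{\nu l}, \tag{5.1}$$

$$\frac14\Big(\sum_{i,j}x_{ij}+t\Big)+t'=b_0. \tag{5.2}$$

Their number is $(2r+1)(8r+1)+1\le m$. Complete the system to $m$ equations, each new equation setting one new variable equal to its right-hand side. There are now at most $m(2q+1)\le n$ columns. Complete them to $n$ with copies of the column of $t'$. All entries lie in $[-1,1]$, and all feasible points lie in $[0,4]^n$.

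*Cancelling the perturbation.* Fix $b$ and $\nu$, and put $\rho_0=b_\nu-f_\nu$, so that $|\rho_0|\le1$. Suppose that $|\rho_l|\le q^{-l}$. The numbers $2b_{\nu l}aq^{-l-1}$, $|a|\le q$, have spacing at most $2q^{-l-1}$, and their convex hull contains $[-q^{-l},q^{-l}]$. So we can choose $a$ such that

$$\rho_{l+1}=\rho_l-2b_{\nu l}aq^{-l-1}\quad\text{satisfies}\quad|\rho_{l+1}|\le q^{-l-1}.$$

Set $u_{\nu la}=2b_{\nu l}$ for this $a$, and set the others to zero. The equations (5.1) then prescribe each $F_\nu$ to be within $q^{-8r}=\lambda^2$ of its target.

*Standard bases.* A *standard basis* consists of the chosen $u$-variables, $t$, $t'$, the variables of the added equations, and in each block $i$ one variable with even index $e_i$ and one with odd index $o_i$. The equations determine these variables successively. So this is a basis, and $A$ has rank $m$.

If the targets were met exactly, its solution would be

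$$x_{i,e_i}=\lambda(1-p_{i-1}),\qquad x_{i,o_i}=\lambda p_{i-1},\qquad t=p_r, \tag{5.3}$$

where

$$p_0=\frac12,\qquad p_i=\frac{e_i(1-p_{i-1})+o_ip_{i-1}}q. \tag{5.4}$$

Since $e_i\ne o_i$, induction gives $q^{-i}/2\le p_i\le1-q^{-i}/2$.

Let $\Delta_i$ be the absolute error in $P_i/\lambda$ caused by missing the targets. Then $\Delta_0=0$ and $\Delta_i\le2(\Delta_{i-1}+\lambda)$. So the actual values of $x_{ij}/\lambda$ and $t$ differ from those in (5.3) by at most

$$2^{r+1}\lambda\le q^{-r}/16. \tag{5.5}$$

Thus $t$ and the basic $x_{ij}/\lambda$ lie in $(0,1)$, and $t'>0$ by (5.2). Every standard basis is therefore feasible, with all basic variables positive.

*Pivots.* Exchanging a nonbasic $x_{ij}$ for the basic variable $x_{ij'}$ of the same parity gives another standard basis. Both bases have positive basic variables, so this is the simplex pivot for $x_{ij}$. By (5.4) it changes $p_r$ by at least $q^{-r}/2$ in absolute value, and the change has the sign of

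$$(j-j')\prod_{l>i}(o_l-e_l). \tag{5.6}$$

By (5.5), $t$ changes by at least $3q^{-r}/8$ in the same direction.

Eliminate $t'$ from the objective by (5.2). The cost of $t$ becomes at most $-1/4$, and the costs of the $x_{ij}$ remain at most 1 in absolute value. The change of $t$ then contributes at least $3q^{-r}/32$ in absolute value to the objective. The changes of the $x_{ij}$ contribute at most $4r\lambda\le q^{-r}/16$. Hence $x_{ij}$ is improving exactly when (5.6) is positive.

*Counting.* We prove the following claim by induction on $i$. Suppose that blocks $1,\dots,i$ are all in the state $(e,o)=(0,1)$ and that $\prod_{l>i}(o_l-e_l)>0$. Then Bland's rule visits at least $(q/2)^i$ bases, counting the present one, before it enters a variable outside these blocks or stops.

The case $i=0$ is trivial. Let $i\ge1$. The rule pivots in block $i$ only when no variable in an earlier block is improving. If block $i$ has basic indices $\{j,j+1\}$ with $j\le q-2$, its first improving index is $j+2$. So block $i$ passes through

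$$\{0,1\},\ \{1,2\},\ \dots,\ \{q-1,q\}.$$

For odd $j$ we have $o_i-e_i=-1$. By (5.6), the absence of improving variables in the earlier blocks then forces the state $(0,1)$ in block $i-1$, next in block $i-2$, and so on down to block 1. For even $j$ we have $o_i-e_i=1$. The induction hypothesis therefore applies at the beginning of each of the states $j=0,2,\dots,q-2$. There are $q/2$ of these, which proves the claim.

Start from the standard basis with every block in the state $(0,1)$. The claim for $i=r$ gives $(q/2)^r$ bases. The objective decreases strictly at each of these pivots, so their vertices are different. ∎

## References

[1] N. Amenta, G. M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemporary Mathematics* 223 (1999), 57–90.

[2] D. Avis, V. Chvátal, Notes on Bland's pivoting rule, *Mathematical Programming Study* 8 (1978), 24–34.

[3] E. Bach, A. E. Black, S. Huiberts, S. Kafer, Beyond smoothed analysis: analyzing the simplex method by the book, preprint, 2025.

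[4] E. Bach, S. Huiberts, Optimal smoothed analysis of the simplex method, *Proc. FOCS*, 2025.

[5] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Computing* 35 (2006), 855–881.

[6] M. Christ, M. Yannakakis, The smoothed complexity of policy iteration for Markov decision processes, *Proc. STOC*, 2023.

[7] I. I. Dikin, Iterative solution of problems of linear and quadratic programming, *Soviet Mathematics Doklady* 8 (1967), 674–675.

[8] M. Etscheid, H. Röglin, Smoothed analysis of local search for the maximum-cut problem, *ACM Trans. Algorithms* 13 (2017).

[9] G. Kalai, A subexponential randomized simplex algorithm, *Proc. STOC*, 1992.

[10] J. A. Kelner, D. A. Spielman, A randomized polynomial-time simplex algorithm for linear programming, *Proc. STOC*, 2006.

[11] V. Klee, G. J. Minty, How good is the simplex algorithm?, in *Inequalities III*, Academic Press, 1972, 159–175.

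[12] D. E. Knuth, Semi-optimal bases for linear dependencies, *Linear and Multilinear Algebra* 17 (1985), 1–4.

[13] J. Matoušek, M. Sharir, E. Welzl, A subexponential bound for linear programming, *Algorithmica* 16 (1996), 498–516.

[14] N. Megiddo, M. Shub, Boundary behavior of interior point algorithms in linear programming, *Mathematics of Operations Research* 14 (1989), 97–146.

[15] N. Sauer, On the density of families of sets, *J. Combinatorial Theory A* 13 (1972), 145–147.

[16] D. A. Spielman, S.-H. Teng, Smoothed analysis of termination of linear programming algorithms, *Mathematical Programming* 97 (2003), 375–404.

[17] D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* 51 (2004), 385–463.

[18] T. Tsuchiya, M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems, *SIAM J. Optimization* 5 (1995), 525–551.

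[19] Z.-L. Wei, An exact solution to linear programming using an interior point method, *J. Computational Mathematics* 5 (1987).
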